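# A splitting method with non-monotone penalties for locality regularized subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized splitting methods are a standard tool in low-rank subspace clustering, and their penalty parameter $\rho_k$ is usually adjusted during the run. Liang, Bai and Lin proved that such a method solves the locality regularized latent low-rank representation model if $\sum_k1/\rho_k=\infty$ and the penalty increases by at least a fixed amount at every step. In this paper, we show that the second condition can be replaced by a bound on the ratio of consecutive penalties, imposed on one side only. The penalty may drop arbitrarily if each rise stays below an explicit factor larger than one, and it may rise arbitrarily if each drop stays below such a factor. Its changes need not be summable or tend to zero. In the first case, we also obtain convergence of the multipliers and last-iterate rates. For large penalties both factors tend to $\sqrt{\eta/(\eta-1)}$, where $\eta$ is the proximal parameter, and counterexamples exclude every factor above $\eta/(\eta-1)$. Finally, if $\sum_k1/\rho_k^2<\infty$, no condition on the ratios or on the proximal parameters is needed.

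**Keywords:** low-rank representation; splitting method; adaptive penalty; global convergence; error bound

**Mathematics Subject Classifications:** 90C25; 65K05; 90C90

## 1. Introduction

Graph-based semi-supervised learning propagates a few labels along a graph built from the data, so its accuracy depends on the quality of that graph. Liu et al. [1] obtained the graph from a low-rank representation (LRR) of the samples. Liu and Yan [2] added a latent term to deal with insufficient sampling. Liang et al. [3] then brought the local geometry of the data into the latent model. Their model, called LR-LatLRR, is a convex program with four blocks coupled by a linear equation.

Such programs are commonly solved by relatives of the alternating direction method of multipliers (ADMM). For example, He et al. [4] proposed a multi-block splitting method with a fixed penalty. Lin et al. [5] analysed a linearized parallel method with a nondecreasing, possibly unbounded penalty $\rho_k$. For objectives with bounded subgradients, they identified $\sum_k1/\rho_k=\infty$ as the condition for primal convergence, and they pointed out that this result does not cover the multipliers. Liang et al. [3] linearized the method of [4] and proved primal convergence for LR-LatLRR. However, their theorem forces the penalty to grow at least linearly.

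Non-monotone penalties have been studied mainly for two blocks. He et al. [6], Lorenz and Tran-Dinh [7] and Atenas et al. [8] proved convergence under summability conditions on the changes of the parameter. Most recently, Xiao and Razaviyayn [9] allowed the total variation of $\log\rho_k$ to grow sublinearly. They assumed bounded iterates and estimated the best residual. For certain quadratic programs, changes of bounded size are admissible if they are sufficiently infrequent [10]. However, none of these results covers a penalty that keeps moving up and down by a fixed factor at every iteration.

In this paper, we prove that the iteration of [3], with its update formulas unchanged, tolerates such penalties. Assume that $\sum_k1/\rho_k=\infty$. The whole primal sequence then converges to a solution in each of the following cases.

1. The ratios $\rho_{k+1}/\rho_k$ stay below an explicit constant $q_+>1$, and drops are arbitrary. Here the multipliers also converge, even for unbounded penalties, and we give last-iterate rates.
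2. The ratios $\rho_k/\rho_{k+1}$ stay below an explicit constant $q_->1$, and rises are arbitrary. This case contains the main theorem of [3].
3. The series $\sum_k1/\rho_k^2$ converges. Here the proximal parameters are arbitrary positive numbers.

The first two cases require a positive lower bound on the penalty and a condition on the proximal parameters weaker than that of [3]. They hold for every solvable convex semi-algebraic program with a least-squares residual block. No boundedness of the iterates or of the solution set is assumed. For large penalties, we show that $\log q_\pm$ is optimal up to a factor of two.

Several of our tools are borrowed. A smooth block was used to control the multipliers of fixed-penalty ADMM in [11,12], and Chambolle and Pock [13] used strong convexity to pay for a monotone change of step sizes. The comparison of consecutive optimality conditions follows He and Yuan [14]. One of our merit functions is inspired by the Moreau envelope argument of Davis and Drusvyatskiy [15]. The passage from an error bound to a summability estimate is the Łojasiewicz argument of [16,17]. The third case adapts the classical analysis of subgradient methods [18]; see also [19] for growing penalties with a Lipschitz block.

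Section 2 collects preliminaries and recalls the result of [3]. Section 3 presents the general model and the admissible penalties. Section 4 proves the convergence theorem, and Section 5 gives counterexamples. Section 6 concludes.

## 2. Related works

We first fix the notation and record two auxiliary facts. We then recall LR-LatLRR and its splitting method.

### 2.1. Notations

All spaces are Euclidean, with norm $\|\cdot\|$. Matrix variables carry the Frobenius norm. For linear operators, including the data matrices $X$, $Q$ and $H$, the symbol $\|\cdot\|$ denotes the operator norm. We write $\|v\|_M^2=\langle v,Mv\rangle$ for a self-adjoint $M\succeq0$. The nuclear norm and the entrywise $\ell_1$ norm are $\|\cdot\|_*$ and $\|\cdot\|_1$. The proximal maps of $t\|\cdot\|_*$ and $t\|\cdot\|_1$ are $\mathcal D_t$ and $\mathcal S_t$.

**Lemma 2.1 ([20, Lemma 5.31]).** *Let nonnegative sequences satisfy $a_{k+1}+b_k\le(1+\varepsilon_k)a_k+\varepsilon_k$ and $\sum_k\varepsilon_k<\infty$. Then $\{a_k\}$ converges and $\sum_kb_k<\infty$.*

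The next error bound carries a weight of the kind used by Luo and Luo [21]. We include a proof because we need the weight to be linear.

**Lemma 2.2.** *Let $\Phi$ be closed, proper, convex and semi-algebraic, with minimum value $\Phi^*$ attained on a nonempty set $\mathcal Z^*$. For every $t_0>0$ there are $C>0$ and $\nu\in(0,1/2)$ such that*
$$
\operatorname{dist}(z,\mathcal Z^*)\le C(1+\|z\|)(\Phi(z)-\Phi^*)^\nu\qquad\text{whenever }\Phi(z)\le\Phi^*+t_0 .
$$

**Proof.** The function
$$
e(t)=\sup\{\operatorname{dist}(z,\mathcal Z^*)/(1+\|z\|):\ \Phi(z)\le\Phi^*+t\}
$$
is bounded, and it is semi-algebraic by the Tarski–Seidenberg theorem. A semi-algebraic function that tends to zero as $t\downarrow0$ is $O(t^\nu)$ for all small $\nu>0$ [22]. Hence it suffices to prove $e(t)\to0$.

Otherwise, there are points $z_j$ with $\Phi(z_j)\to\Phi^*$ and $\operatorname{dist}(z_j,\mathcal Z^*)\ge\varepsilon(1+\|z_j\|)$. By lower semicontinuity, they have no cluster point. Fix $z^*\in\mathcal Z^*$. Then $t_j=\|z_j-z^*\|\to\infty$, and we may assume $(z_j-z^*)/t_j\to v$. For $0\le t\le t_j$, convexity gives $\Phi(z^*+t(z_j-z^*)/t_j)\le\Phi(z_j)$. Thus $z^*+tv\in\mathcal Z^*$ for every $t\ge0$. It follows that $\operatorname{dist}(z_j,\mathcal Z^*)\le\|z_j-z^*-t_jv\|=o(t_j)$, a contradiction. ∎

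### 2.2. The splitting method for LR-LatLRR: an overview

Let $X\in\mathbb R^{m\times n}$ be the data matrix, $Q\succeq0$ a graph Laplacian and $H$ a weight matrix. For positive $\lambda_1,\dots,\lambda_4,\gamma$, the LR-LatLRR model is
$$
\text{(P1)}\qquad
\begin{aligned}
\min_{E,F,L,Z}\ &\|Z\|_*+\lambda_1\|L\|_*+\lambda_2\|E\|_1+\frac{\lambda_3}{2}\operatorname{Tr}(ZQZ^{\mathrm T})+\lambda_4\operatorname{Tr}(H^{\mathrm T}Z)+\frac\gamma2\|F\|^2\\
\text{s.t. }\ &XZ+LX+E+F=X .
\end{aligned}
$$
Given $\eta,\tau>0$ and penalties $\rho_k>0$, put $\sigma_k=\eta\rho_k/\tau+\lambda_3\|Q\|$. The iteration of [3] is
$$
\begin{aligned}
E^{k+1}&=\mathcal S_{\lambda_2/\rho_k}\big(X+\Lambda^k/\rho_k-XZ^k-L^kX-F^k\big),\\
\tilde\Lambda^k&=\Lambda^k-\rho_k(XZ^k+L^kX+E^{k+1}+F^k-X),\\
F^{k+1}&=(\eta\rho_kF^k+\tilde\Lambda^k)/(\eta\rho_k+\gamma),\\
L^{k+1}&=\mathcal D_{\tau\lambda_1/(\eta\rho_k)}\big(L^k+\tau\tilde\Lambda^kX^{\mathrm T}/(\eta\rho_k)\big),\\
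Z^{k+1}&=\mathcal D_{1/\sigma_k}\big(Z^k-(\lambda_3Z^kQ+\lambda_4H-X^{\mathrm T}\tilde\Lambda^k)/\sigma_k\big),\\
\Lambda^{k+1}&=\Lambda^k-\rho_k(XZ^{k+1}+L^{k+1}X+E^{k+1}+F^{k+1}-X).
\end{aligned}\tag{1}
$$
Suppose that (P1) is solvable. Theorem 4.5 of [3] states that $(E^k,F^k,L^k,Z^k)$ converges to a solution if, for some $c_0>0$,
$$
\eta>3,\quad \tau<\frac1{\|X\|^2+c_0},\quad \sum_k\frac1{\rho_k}=\infty,\quad \rho_{k+1}-\rho_k>\frac{\lambda_3\|Q\|}{\eta/\tau-3\|X\|^2-c_0}.\tag{2}
$$
The bound on $\tau$ is quoted from [3, Lemma 4.4], on which that theorem rests. The reciprocal is missing in the printed theorem.

## 3. Splitting with non-monotone penalties

In this section, we embed (P1) and (1) in a more general setting and specify the admissible penalties.

### 3.1. Model formulation and optimality

Write $z=(E,F,x)$ and consider
$$
\text{(P2)}\qquad\min_z\ f(z)=h(E)+\frac\gamma2\|F\|^2+\psi(x)\quad\text{s.t.}\quad E+F+Bx=b .
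$$
Here $\gamma>0$, $B$ is linear, and $h$ and $\psi$ are closed, proper, convex and semi-algebraic. A point is *feasible* if it satisfies the constraint and has a finite objective value. We assume throughout that the solution set $\mathcal Z^*$ is nonempty, with finite optimal value $f^*$.

Problem (P1) is the case $h=\lambda_2\|\cdot\|_1$, $x=(L,Z)$, $Bx=LX+XZ$ and $b=X$, with $\psi$ collecting the terms in $L$ and $Z$. Both norms in (P1) are semi-algebraic, and $\|B\|^2\le2\|X\|^2$.

For feasible $z,z'$ and $t\in[0,1]$, we have
$$
f((1-t)z+tz')\le(1-t)f(z)+tf(z')-\frac\gamma2t(1-t)\|F-F'\|^2.\tag{3}
$$
Hence all solutions have the same component $F^*$, and
$$
f(z)-f^*\ge\frac\gamma2\|F-F^*\|^2\quad\text{for all feasible }z.\tag{4}
$$
Put $w=(F,x)$, $Aw=F+Bx$ and $\theta(w)=\frac\gamma2\|F\|^2+\psi(x)$. The Lagrangian is $\mathcal L(z,\Lambda)=f(z)+\langle\Lambda,b-E-Aw\rangle$, and the KKT conditions are
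$$
\Lambda\in\partial h(E),\qquad A^*\Lambda\in\partial\theta(w),\qquad E+Aw=b.\tag{5}
$$
The only possible multiplier is $\Lambda^*:=\gamma F^*$.

### 3.2. A splitting method for solving (P2)

Let $P=\operatorname{diag}(\eta I,(\eta/\tau)I)$ and $S=\operatorname{diag}(0,S_0)$, where $S_0\succeq0$ is self-adjoint. We study the scheme
$$
\begin{aligned}
E^{k+1}&=\arg\min_E\ h(E)-\langle\Lambda^k,E\rangle+\frac{\rho_k}2\|E+Aw^k-b\|^2,\\
\tilde\Lambda^k&=\Lambda^k-\rho_k(E^{k+1}+Aw^k-b),\\
w^{k+1}&=\arg\min_w\ \theta(w)-\langle\tilde\Lambda^k,Aw\rangle+\frac12\|w-w^k\|^2_{\rho_kP+S},\\
\Lambda^{k+1}&=\tilde\Lambda^k-\rho_kA(w^{k+1}-w^k).
\end{aligned}\tag{6}
$$
For (P1), take $S_0(L,Z)=(0,\lambda_3Z(\|Q\|I-Q))$. This replaces the Laplacian term by its linearization at $Z^k$ plus $\frac{\lambda_3\|Q\|}{2}\|Z-Z^k\|^2$. Thus (6) is exactly (1).

> **Algorithm 1: splitting method for (P2)**
>
> **Input** $\eta,\tau,\rho_0>0$ and an arbitrary starting point $(w^0,\Lambda^0)$.
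>
> **for** $k=0,1,2,\dots$ **do**
>
> Step 1. Compute $z^{k+1}=(E^{k+1},w^{k+1})$ and $\Lambda^{k+1}$ from (6).
>
> Step 2. Choose $\rho_{k+1}>0$ by any rule, which may depend on the iterates.

### 3.3. Admissible penalties

Set
$$
\alpha_k=\frac1{\rho_k},\qquad\bar\alpha=\limsup_k\alpha_k,\qquad\mu=1-\frac{1+\tau\|B\|^2}{\eta},\qquad s=\frac{\tau\|S_0\|}{\eta},
$$
so that $S\preceq sP$. If $\mu>0$, then $\eta>1$, and for $a\ge0$ we define
$$
\omega(a)=\frac1{\eta-1+\gamma a/2},\qquad K(a)=\frac{4(\eta+\gamma a)^2}{\mu},\qquad q_+(a)=1+\frac{\sqrt{1+\omega(a)}-1}{1+sa/2}.
$$
Let $q_-(a)$ be the unique root $q>1$ of
$$
q^2+\omega(a)K(a)\,sa\,(q-1)=1+\omega(a).
$$
Both $q_+$ and $q_-$ are continuous and larger than one. They equal $\sqrt{1+\omega(a)}$ when $sa=0$. In particular,
$$
q_+(0)=q_-(0)=\sqrt{\eta/(\eta-1)} .
$$
We consider three alternative conditions.

- **(C1) Bounded rises.** $\mu>0$, $\bar\alpha<\infty$ and $\limsup_k\rho_{k+1}/\rho_k<q_+(\bar\alpha)$.
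- **(C2) Bounded drops.** $\mu>0$, $\bar\alpha<\infty$ and $\limsup_k\rho_k/\rho_{k+1}<q_-(\bar\alpha)$.
- **(C3) Square-summable reciprocals.** $\sum_k\alpha_k^2<\infty$, $h$ is Lipschitz, and $\psi$ is finite with $\|\xi\|\le C(1+\|x\|)$ for all $x$ and all $\xi\in\partial\psi(x)$.

For (P1), the requirements on $h$ and $\psi$ in (C3) always hold, and $\mu>0$ follows from $\eta>1+2\tau\|X\|^2$.

**Remark 3.1.** Conditions (2) imply $\mu>0$ and $\rho_k/\rho_{k+1}<1$, so they imply (C2). If $Q\ne0$, they also force linear growth of $\rho_k$, and hence (C3), which does not involve $\eta$ or $\tau$. The inequality $\mu>0$ is the classical step-size condition. For a constant penalty and $S=0$, it is known that it can be relaxed by a factor $4/3$ [23,24]. We do not pursue that refinement in (C1) and (C2).

## 4. Convergence analysis

We derive five lemmas on the iterates and then prove the main theorem. Put
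$$
M_k=P+\alpha_kS,\qquad u^k=(u_F^k,u_x^k)=\rho_k(w^{k+1}-w^k),\qquad \ell^k=\Lambda^{k+1}-\Lambda^k,
$$
$$
r_k=\|u^k\|+\|\ell^k\|,\qquad J_k=\mathcal L(z^{k+1},\tilde\Lambda^k),\qquad T_k=\sum_{j<k}\alpha_j .
$$
The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

**Lemma 4.1.** *The iterates of Algorithm 1 satisfy*
$$
\tilde\Lambda^k\in\partial h(E^{k+1}),\qquad A^*\tilde\Lambda^k-M_ku^k\in\partial\theta(w^{k+1}),\qquad b-E^{k+1}-Aw^{k+1}=\alpha_k\ell^k,\tag{7}
$$
$$
\tilde\Lambda^k=\gamma F^{k+1}+\eta u_F^k,\qquad\Lambda^{k+1}=\tilde\Lambda^k-Au^k.\tag{8}
$$
*Moreover, for every $\hat z=(\hat E,\hat w)$ with $\hat w=(\hat F,\hat x)$,*
$$
\mathcal L(\hat z,\tilde\Lambda^k)\ge J_k+\langle M_ku^k,w^{k+1}-\hat w\rangle+\frac\gamma2\|F^{k+1}-\hat F\|^2.\tag{9}
$$

**Proof.** Relations (7) and (8) restate the optimality conditions and the multiplier updates in (6). By (7), $(0,-M_ku^k)$ is a subgradient of $\mathcal L(\cdot,\tilde\Lambda^k)$ at $z^{k+1}$. This function remains convex after subtracting $\frac\gamma2\|F\|^2$, which gives (9). ∎

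When $\alpha_k$ is bounded, (7) shows that the violation of (5) is $O(r_k)$. It also shows that
$$
\bar z^{k+1}=(E^{k+1},\bar F^{k+1},x^{k+1}),\qquad\bar F^{k+1}=F^{k+1}+\alpha_k\ell^k,
$$
is feasible. The next lemma provides the margin that pays for changes of the penalty in either direction.

**Lemma 4.2.** *Let $\mu>0$ and $0<\alpha\le a$. For all $v=(v_F,v_x)$ and all $G$,*
$$
\|Av\|^2\le(1-\mu)\|v\|_P^2,\tag{10}
$$
$$
\omega(a)\,\|\eta v_F-Av+\gamma G\|^2\le\|v\|_P^2-\|Av\|^2+\frac{2\gamma}{\alpha}\|G\|^2.\tag{11}
$$

**Proof.** The Cauchy–Schwarz inequality gives $\|Av\|^2\le(1+\tau\|B\|^2)(\|v_F\|^2+\|v_x\|^2/\tau)$, which is (10). Since $\tau\|B\|^2\le\eta-1$,
$$
\|v\|_P^2-\|Av\|^2\ge\eta\|v_F\|^2+\frac{\eta}{\eta-1}\|Bv_x\|^2-\|v_F+Bv_x\|^2=\frac{\|\eta v_F-Av\|^2}{\eta-1}.
$$
A second use of the Cauchy–Schwarz inequality gives
$$
\|\eta v_F-Av+\gamma G\|^2\le\Big(\eta-1+\frac{\gamma\alpha}2\Big)\Big(\frac{\|\eta v_F-Av\|^2}{\eta-1}+\frac{2\gamma}\alpha\|G\|^2\Big),
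$$
and (11) follows. ∎

For a feasible $\hat z$, which need not be optimal, define
$$
\begin{aligned}
V_k(\hat z)&=\|w^k-\hat w\|^2_{M_k}+\alpha_k^2\|\Lambda^k-\gamma\hat F\|^2,\\
V_k^+(\hat z)&=\|w^{k+1}-\hat w\|^2_{M_k}+\alpha_k^2\|\Lambda^{k+1}-\gamma\hat F\|^2,\\
D_k(\hat z)&=\alpha_k^2\big(\|u^k\|_{M_k}^2-\|Au^k\|^2+\|\tilde\Lambda^k-\Lambda^k\|^2\big)+2\gamma\alpha_k\|F^{k+1}-\hat F\|^2 .
\end{aligned}
$$
The proofs of the next two lemmas are given in the Appendix.

**Lemma 4.3.** *For all $\eta,\tau>0$ and every feasible $\hat z$,*
$$
V_k^+(\hat z)+D_k(\hat z)+2\alpha_k\Big(f(\bar z^{k+1})-f(\hat z)-\frac\gamma2\|\bar F^{k+1}-\hat F\|^2\Big)\le V_k(\hat z).\tag{12}
$$
*If $\mu>0$ and $\alpha_k\le a$, then each of the following numbers is at most $D_k(\hat z)$:*
$$
\begin{gathered}
\omega(a)\alpha_k^2\|\Lambda^{k+1}-\gamma\hat F\|^2,\qquad\omega(a)\alpha_k^2\|\Lambda^{k+1}-\gamma F^{k+1}\|^2,\\
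\mu\alpha_k^2\|u^k\|_{M_k}^2,\qquad\mu\alpha_k^2\|\ell^k\|^2,\qquad2\gamma\alpha_k\|F^{k+1}-\hat F\|^2 .
\end{gathered}\tag{13}
$$

Under (C1) or (C2), we discard finitely many iterations, which changes $T_k$ only by a constant. By the continuity of $q_\pm$, we may then fix $a>0$ and $q\ge1$ such that, for all $k$, we have $\alpha_k\le a$ and
$$
\rho_{k+1}\le q\rho_k,\ \ q<q_+(a)\quad\text{under (C1)},\qquad\alpha_{k+1}\le q\alpha_k,\ \ q<q_-(a)\quad\text{under (C2)}.
$$
We write $\omega=\omega(a)$ and $K=K(a)$. In both cases $q^2<1+\omega$.

**Lemma 4.4.** *Under (C1) or (C2), there are feasible points $p^k$ and numbers $\Theta_k,R_k\ge0$ such that $\|p^k\|\le C(1+\|w^k\|)$ and*
$$
c\big(f(p^k)-f^*+R_k^2\big)\le\Theta_k\le CR_k\big(\operatorname{dist}(p^k,\mathcal Z^*)+R_k\big),\tag{14}
$$
$$
\Theta_k-\Theta_{k+1}\ge c\big(\alpha_kR_k^2+\|w^{k+1}-w^k\|^2\big).\tag{15}
$$
*Under (C1), one can take $p^k=\bar z^{k+1}$ and $R_k=r_k$. If, in addition to (C1), $\{\rho_k\}$ is nondecreasing or $S=0$, then $r_k\le Cr_j$ for all $j\le k$.*

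These estimates and the error bound have the following consequences.

**Lemma 4.5.** *Under (C1) or (C2), the following statements hold.*

1. *There is a summable sequence $\{\varepsilon_k\}$ with $\alpha_k(R_k+\|w^{k+1}-w^k\|)\le\varepsilon_k(1+\|w^k\|)$.*
2. *If $\{w^k\}$ is bounded and $T_k\to\infty$, then $\Theta_k=o(1/T_k)$.*

**Proof.** If $\Theta_k=0$ for some $k$, then $\Theta_j$, $R_j$ and $w^{j+1}-w^j$ vanish for all $j\ge k$, and both claims hold. Assume therefore that $\Theta_k>0$ for all $k$, and put $\Delta_k=\Theta_k-\Theta_{k+1}$.

Apply Lemma 2.2 to the sum of $f$ and the indicator of the constraint. Since $\Theta_k\le\Theta_0$, the left inequality in (14) gives
$$
\operatorname{dist}(p^k,\mathcal Z^*)+R_k\le C(1+\|w^k\|)\Theta_k^\nu .
$$
The right inequality in (14), together with (15), then yields
$$
\Theta_k^{1-\nu}\le C(1+\|w^k\|)R_k\le C(1+\|w^k\|)\sqrt{\Delta_k/\alpha_k}.\tag{16}
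$$
By the concavity of $t^\nu$, followed by (16), (15) and $\alpha_k\le a$,
$$
\Theta_k^\nu-\Theta_{k+1}^\nu\ge\nu\Theta_k^{\nu-1}\Delta_k\ge\frac{c\sqrt{\alpha_k\Delta_k}}{1+\|w^k\|}\ge\frac{c\,\alpha_k(R_k+\|w^{k+1}-w^k\|)}{1+\|w^k\|}.
$$
The left side is summable, which proves the first claim.

If $\{w^k\}$ is bounded, the convexity of $t^{2\nu-1}$ and (16) give
$$
\Theta_{k+1}^{2\nu-1}-\Theta_k^{2\nu-1}\ge(1-2\nu)\Theta_k^{2\nu-2}\Delta_k\ge c\alpha_k .
$$
Hence $\Theta_k\le CT_k^{-1/(1-2\nu)}=o(1/T_k)$. ∎

We can now prove the main result.

**Theorem 4.6.** *Suppose that $\sum_k1/\rho_k=\infty$ and that one of (C1), (C2) and (C3) holds. Then, from every starting point, the sequence $\{z^k\}$ generated by Algorithm 1 converges to a solution of (P2).*

*Under (C1), moreover, $\sum_k\|w^{k+1}-w^k\|<\infty$, the pair $(z^k,\Lambda^k)$ converges to a KKT point, and*
$$
f(\bar z^k)-f^*=o(1/T_k),\qquad\|\Lambda^k-\Lambda^*\|^2+r_k^2=o(1/T_k).\tag{17}
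$$
*If, in addition to (C1), $\{\rho_k\}$ is nondecreasing or $S=0$, then $r_k=o(1/T_k)$.*

**Proof.** We treat (C1) first, and then (C2) and (C3) together.

*Case (C1).* By Lemma 4.5,
$$
\|w^{k+1}-w^k\|\le\alpha_kr_k\le\varepsilon_k(1+\|w^k\|).
$$
Thus $1+\|w^{k+1}\|\le(1+\varepsilon_k)(1+\|w^k\|)$, so $\{w^k\}$ is bounded. The same inequality now shows that its increments are summable, so it converges. Lemma 4.5 also gives $\Theta_k=o(1/T_k)$. By (8),
$$
\Lambda^{k+1}-\Lambda^*=\gamma(\bar F^{k+1}-F^*)-\gamma\alpha_k\ell^k+\eta u_F^k-Au^k .
$$
Hence (17) follows from (14), (4) and $T_{k+1}\le T_k+a$. In particular, $r_k\to0$ and $\tilde\Lambda^k\to\Lambda^*$, and $E^{k+1}=b-Aw^{k+1}-\alpha_k\ell^k$ converges. Since subdifferentials have closed graphs, passing to the limit in (7) gives (5).

For the last assertion, let $j=j(k)$ be the least index with $T_j\ge T_k/2$. Then $T_k-T_j\ge T_k/2-a$, and Lemma 4.4 gives
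$$
(T_k-T_j)\,r_k^2\le C\sum_{i=j}^{k-1}\alpha_ir_i^2\le C\Theta_j=o(1/T_k).
$$
Therefore $r_k=o(1/T_k)$.

*Cases (C2) and (C3).* Fix any $z^*\in\mathcal Z^*$ and set
$$
W_k=\|w^k-w^*\|_P^2,\qquad\pi_k=\alpha_k^2\|\Lambda^k-\Lambda^*\|^2,\qquad\Gamma_k=f(\bar z^{k+1})-f^*-\frac\gamma2\|\bar F^{k+1}-F^*\|^2 .
$$
By (4), $\Gamma_k\ge0$. We claim that
$$
\{W_k\}\text{ converges},\qquad\sum_k\alpha_k\big(\Gamma_k+\|F^{k+1}-F^*\|^2\big)<\infty,\qquad\alpha_k\ell^k\to0.\tag{18}
$$
Take $\hat z=z^*$ in (12), and use
$$
\|w^k-w^*\|_S^2-\|w^{k+1}-w^*\|_S^2\le-2\langle w^k-w^*,S(w^{k+1}-w^k)\rangle .
$$
With $D_k=D_k(z^*)$, we obtain
$$
W_{k+1}+\alpha_k^2\|\Lambda^{k+1}-\Lambda^*\|^2+D_k+2\alpha_k\Gamma_k\le W_k+\pi_k+2\alpha_k\|S\|\,\|w^{k+1}-w^k\|\,\|w^k-w^*\|.\tag{19}
$$

Under (C2), the last term is at most $C\varepsilon_k(1+W_k)$ by Lemma 4.5. By (13),
$$
\pi_{k+1}\le q^2\alpha_k^2\|\Lambda^{k+1}-\Lambda^*\|^2\le\alpha_k^2\|\Lambda^{k+1}-\Lambda^*\|^2+\frac{q^2-1}{\omega}D_k .
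$$
Since $q^2-1<\omega$, inequality (19) implies
$$
W_{k+1}+\pi_{k+1}+cD_k+2\alpha_k\Gamma_k\le(1+C\varepsilon_k)(W_k+\pi_k)+C\varepsilon_k .
$$
By Lemma 2.1, $W_k+\pi_k$ converges and $\sum_k(D_k+\alpha_k\Gamma_k)<\infty$. The bounds (13) then give $\pi_k\to0$ and all of (18).

Under (C3), $\{\tilde\Lambda^k\}$ is bounded because $h$ is Lipschitz. Choose $\xi^k\in\partial\theta(w^k)$. The monotonicity of $\partial\theta$ and (7) give $\|u^k\|^2_{M_k}\le\langle A^*\tilde\Lambda^k-\xi^k,u^k\rangle$. Hence $\|u^k\|\le C(1+\|w^k\|)$. Since $\alpha_k\to0$, this implies $1+\|w^{k-1}\|\le2(1+\|w^k\|)$ for large $k$. By (8), for such $k$,
$$
\|u^k\|+\|\Lambda^k\|+\|\Lambda^{k+1}\|\le C(1+\|w^k\|).
$$
Inserting this bound and the definition of $D_k$ into (19), we get
$$
W_{k+1}+2\alpha_k\big(\Gamma_k+\gamma\|F^{k+1}-F^*\|^2\big)\le W_k+C\alpha_k^2(1+W_k).
$$
Lemma 2.1 gives the first two parts of (18). Then $\{\ell^k\}$ is bounded, which gives the third.

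It remains to deduce convergence from (18). Since $\sum_k\alpha_k=\infty$, we have $\Gamma_k\to0$ and $F^{k+1}\to F^*$ along a subsequence. Along it, $\bar F^{k+1}\to F^*$, and so $f(\bar z^{k+1})\to f^*$. These points are feasible and bounded. By lower semicontinuity, a further subsequence converges to some $z^\infty\in\mathcal Z^*$. Now apply (18) with $z^*=z^\infty$. The convergent sequence $\{W_k\}$ has a subsequence tending to zero, so $w^k\to w^\infty$. Finally, $E^{k+1}=b-Aw^{k+1}-\alpha_k\ell^k\to E^\infty$. ∎

**Remark 4.1.** The particular penalty rule used in [3] has nonnegative bounded increments. With $\rho_0>0$ and the parameters chosen there, it satisfies (C1). Its multipliers therefore converge. The quantities in its two stopping tests are $O(r_k^2)$ and $O(r_k)$, so both tests are met after finitely many steps. Linear growth of the penalty gives only $T_k=O(\log k)$. A bounded penalty satisfying (C1) gives $f(\bar z^k)-f^*=o(1/k)$, even if it oscillates forever.

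**Remark 4.2.** As in [5, Theorem 3], the condition $\sum_k1/\rho_k=\infty$ is necessary for a prescribed penalty sequence to solve (P1) from every starting point. Indeed, $F^{k+1}=(1-t_k)F^k+t_k\tilde\Lambda^k/\gamma$ with $t_k=\gamma/(\eta\rho_k+\gamma)$, and the entries of $\tilde\Lambda^k$ lie in $[-\lambda_2,\lambda_2]$. So the entries of $F^k-\prod_{j<k}(1-t_j)F^0$ have modulus at most $\lambda_2/\gamma$. If $\sum_k1/\rho_k<\infty$, the product has a positive limit, and $F^k\not\to F^*$ when $F^0$ is large.

## 5. Counterexamples

In this section, we show that the factors in (C1) and (C2) cannot be raised above $\eta/(\eta-1)$. We also show that conditions (2) alone do not imply convergence of the multipliers. All examples are instances of (P1), started at zero as in [3].

**Proposition 5.1.** *Fix $\eta>1$, $\tau>0$, $q>\eta/(\eta-1)$, the weights of (P1), a matrix $Q\succeq0$ and a matrix $H$ with $\lambda_4\|H\|<1$. In each case below, there is a penalty sequence with $\sum_k1/\rho_k=\infty$ for which the stated failure occurs for all sufficiently small $X\neq0$.*

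1. *The penalties are bounded, their infimum is as large as we please, $\rho_{k+1}\le q\rho_k$ for all $k$, and $F^k\not\to F^*$. The same holds with $\rho_k\le q\rho_{k+1}$ in place of $\rho_{k+1}\le q\rho_k$.*
2. *For a prescribed $\delta_0>0$, we have $\rho_k+\delta_0\le\rho_{k+1}\le q\rho_k$ for all $k$, and $\Lambda^k\not\to\Lambda^*$.*

**Proof.** *Reduction to two scalars.* Consider the recursion
$$
\varphi_{k+1}=\frac{(\eta-1)\rho_k\varphi_k+\chi_k}{\eta\rho_k+\gamma},\qquad\chi_{k+1}=\chi_k-\rho_k\varphi_{k+1},\qquad(\varphi_0,\chi_0)=(-1,-\gamma).\tag{20}
$$
It does not involve $X$. Suppose that $y_k=(\rho_k\varphi_k,\chi_k)^{\mathrm T}$ is bounded. For small $X$, induction in (1) shows that the three thresholding steps always return zero, and that
$$
F^k=(1+\varphi_k)X,\qquad\Lambda^k=(\gamma+\chi_k)X,\qquad\tilde\Lambda^k=(\gamma+\chi_k-\rho_k\varphi_k)X .
$$
Indeed, this only requires that the entries of $\tilde\Lambda^k$ have modulus at most $\lambda_2$, and that $\tilde\Lambda^kX^{\mathrm T}$ and $X^{\mathrm T}\tilde\Lambda^k-\lambda_4H$ have operator norms at most $\lambda_1$ and $1$. The same three bounds for $\gamma X$ show that $(E,F,L,Z)=(0,X,0,0)$ satisfies (5). Hence $F^*=X$ and $\Lambda^*=\gamma X$.

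In matrix form, (20) reads
$$
y_{k+1}=\operatorname{diag}\Big(\frac{\rho_{k+1}}{\rho_k},1\Big)U\Big(\frac\gamma{\rho_k}\Big)y_k,\qquad U(g)=\frac1{\eta+g}\begin{pmatrix}\eta-1&1\\1-\eta&\eta+g-1\end{pmatrix}.
$$
These matrices are invertible, so $y_k\ne0$ for all $k$. Put $\kappa=1-1/\eta$ and $Y_t=\operatorname{diag}(t,1)U(0)$ for $t>0$. The characteristic polynomial of $Y_t$ is $\zeta^2-\kappa(1+t)\zeta+\kappa t$, which is positive at $\zeta=\pm1$. Hence both eigenvalues lie inside the unit circle if $\kappa t<1$, and both lie outside if $\kappa t>1$. Those of $Y_1$ are not real. By assumption, $\kappa q>1$.

*Part 1.* Fix a level $\bar\rho$ and use the state $(\bar\rho\varphi_k,\chi_k)^{\mathrm T}$. As $\bar\rho\to\infty$, the matrix of one step with penalty $t\bar\rho$ tends to
$$
U_t=\begin{pmatrix}\kappa&(1-\kappa)/t\\-\kappa t&\kappa\end{pmatrix}.
$$
A *rising cycle* uses the penalties $\bar\rho,q\bar\rho,\dots,q^{N-1}\bar\rho$. A *falling cycle* uses them in reverse order. The limiting matrix of a rising cycle is
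$$
U_{q^{N-1}}\cdots U_qU_1=\operatorname{diag}(q^{-N},1)Y_q^N .
$$
Its trace is $q^{-N}(Y_q^N)_{11}+(Y_q^N)_{22}$. The first term tends to zero, because $Y_q/q$ has the same eigenvalues as $Y_{1/q}$. The second term equals $1$ at $N=0$ and obeys a linear recurrence with both roots outside the unit circle, so it is unbounded. Fix $N$ for which the trace has modulus larger than $2$.

If $\Sigma$ exchanges the two coordinates, then $\Sigma U_t^{\mathrm T}\Sigma=U_t$. Thus the limiting matrix of a falling cycle has the same trace. By continuity, for all large $\bar\rho$, each cycle matrix has an eigenvalue of modulus larger than one, while $U(\gamma/\bar\rho)$ has non-real eigenvalues of modulus smaller than one.

Choose one type of cycle. The vectors with a bounded orbit under its matrix form a proper subspace $\mathcal N$. Alternate the following two phases.

- Keep the penalty at $\bar\rho$ until the state has norm smaller than one and lies outside $\mathcal N$. This happens because the state tends to zero and two consecutive states are never collinear.
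- Run complete cycles until the norm at the end of a cycle is at least one.

Every cycle starts from a state of norm smaller than one, and the powers of $U(\gamma/\bar\rho)$ are bounded. So the state is bounded, but it does not tend to zero. The penalties lie in $[\bar\rho,q^{N-1}\bar\rho]$ and satisfy the required one-sided bound. If $\varphi_k\to0$, the first equation in (20) would give $\chi_k\to0$, a contradiction. Hence $F^k\not\to F^*$.

*Part 2.* There is a norm in which $Y_1$ is a strict contraction, and another in which $Y_q$ expands every vector by a fixed factor larger than one. Both properties persist for nearby matrices. Take $\rho_0\ge\delta_0/(q-1)$ so large that they hold for all steps below, and alternate two phases.

- Use $\rho_{k+1}=\rho_k+\delta_0$ until $\|y_k\|<1$ and the sum of $1/\rho_k$ over the phase is at least one.
- Use $\rho_{k+1}=q\rho_k$ until $\|y_k\|\ge1$.

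Each phase is finite, $\sum_k1/\rho_k=\infty$, and $\{y_k\}$ is bounded but does not tend to zero. If $\chi_k\to0$, the second row of $U$ would give $\rho_k\varphi_k\to0$, a contradiction. Hence $\Lambda^k\not\to\Lambda^*$. ∎

For $\eta>3$, small $X$ and large $\delta_0$, the sequence in Part 2 satisfies (2). For large penalties, the best admissible one-sided factor thus lies between $\sqrt{\eta/(\eta-1)}$ and $\eta/(\eta-1)$. With the value $\eta=3.01$ used in [3], these numbers are about $1.22$ and $1.50$.

## 6. Conclusion

We have shown that the splitting method for LR-LatLRR needs neither a growing nor a monotone penalty. When the penalty is bounded away from zero and its reciprocals are not summable, a one-sided bound on consecutive ratios suffices. This holds on the whole class (P2). Bounding the rises also gives convergence of the multipliers and last-iterate rates. For LR-LatLRR with square-summable reciprocals, the proximal parameters are free. We have not determined the exact critical ratio, whose logarithm is known for large penalties only up to a factor of two.

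## References

[1] Liu GC, Lin ZC, Yan SC, et al. Robust recovery of subspace structures by low-rank representation. IEEE Trans Pattern Anal Mach Intell. 2013;35(1):171–184.

[2] Liu GC, Yan SC. Latent low-rank representation for subspace segmentation and feature extraction. Proceedings of the International Conference on Computer Vision; 2011. p. 1615–1622.

[3] Liang RL, Bai YQ, Lin HX. A splitting method for the locality regularized semi-supervised subspace clustering. Optimization. 2020;69(5):1069–1096.

[4] He BS, Tao M, Yuan XM. A splitting method for separable convex programming. IMA J Numer Anal. 2015;35(1):394–426.

[5] Lin ZC, Liu RS, Li H. Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning. Mach Learn. 2015;99:287–325. arXiv:1310.5035.

[6] He BS, Yang H, Wang SL. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J Optim Theory Appl. 2000;106(2):337–356.

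[7] Lorenz DA, Tran-Dinh Q. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. Comput Optim Appl. 2019;74:67–92.

[8] Atenas F, Bauschke HH, Dao MN, Tam MK. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. 2025. arXiv:2507.07428.

[9] Xiao SY, Razaviyayn M. Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. 2026. arXiv:2612.08436.

[10] Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. 2026. arXiv:2612.18827.

[11] Hong MY, Luo ZQ, Razaviyayn M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. SIAM J Optim. 2016;26(1):337–364.

[12] Lin TY, Ma SQ, Zhang SZ. Global convergence of unmodified 3-block ADMM for a class of convex minimization problems. J Sci Comput. 2018;76:69–88.

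[13] Chambolle A, Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vis. 2011;40(1):120–145.

[14] He BS, Yuan XM. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer Math. 2015;130:567–577.

[15] Davis D, Drusvyatskiy D. Stochastic model-based minimization of weakly convex functions. SIAM J Optim. 2019;29(1):207–239.

[16] Attouch H, Bolte J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math Program. 2009;116:5–16.

[17] Bolte J, Nguyen TP, Peypouquet J, Suter BW. From error bounds to the complexity of first-order descent methods for convex functions. Math Program. 2017;165:471–507.

[18] Alber YI, Iusem AN, Solodov MV. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. Math Program. 1998;81:23–35.

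[19] Yuan GZ. ADMM for nonconvex optimization under minimal continuity assumption. 2024. arXiv:2405.03233.

[20] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Cham: Springer; 2017.

[21] Luo XD, Luo ZQ. Extension of Hoffman's error bound to polynomial systems. SIAM J Optim. 1994;4(2):383–392.

[22] Bochnak J, Coste M, Roy MF. Real algebraic geometry. Berlin: Springer; 1998.

[23] He BS, Ma F, Yuan XM. Optimally linearizing the alternating direction method of multipliers for convex programming. Comput Optim Appl. 2020;75:361–388.

[24] Li Y, Yan M. On the improved conditions for some primal-dual algorithms. 2022. arXiv:2201.00139.

## Appendix

### Proof of Lemma 4.3

Write $\alpha=\alpha_k$, $M=M_k$, $u=u^k$, $\ell=\ell^k$ and $G=F^{k+1}-\hat F$. We have $J_k=f(z^{k+1})+\alpha\langle\tilde\Lambda^k,\ell\rangle$. Expanding $\|F^{k+1}\|^2$ and $\|\bar F^{k+1}\|^2$ around $\hat F$ gives
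$$
J_k=f(\bar z^{k+1})+\alpha\langle\tilde\Lambda^k-\gamma\hat F,\ell\rangle+\frac\gamma2\|G\|^2-\frac\gamma2\|\bar F^{k+1}-\hat F\|^2 .
$$
Since $\mathcal L(\hat z,\tilde\Lambda^k)=f(\hat z)$, inequality (9) becomes
$$
f(\bar z^{k+1})-f(\hat z)-\frac\gamma2\|\bar F^{k+1}-\hat F\|^2+\gamma\|G\|^2+\langle Mu,w^{k+1}-\hat w\rangle+\alpha\langle\tilde\Lambda^k-\gamma\hat F,\ell\rangle\le0 .
$$
Multiply by $2\alpha$ and substitute the identities
$$
\begin{aligned}
2\alpha\langle Mu,w^{k+1}-\hat w\rangle&=\|w^{k+1}-\hat w\|_M^2-\|w^k-\hat w\|_M^2+\alpha^2\|u\|_M^2,\\
2\langle\tilde\Lambda^k-\gamma\hat F,\ell\rangle&=\|\Lambda^{k+1}-\gamma\hat F\|^2-\|\Lambda^k-\gamma\hat F\|^2+\|\tilde\Lambda^k-\Lambda^k\|^2-\|Au\|^2 .
\end{aligned}
$$
This proves (12).

By (8), $\Lambda^{k+1}-\gamma\hat F=\eta u_F-Au+\gamma G$ and $\Lambda^{k+1}-\gamma F^{k+1}=\eta u_F-Au$. So the first two bounds in (13) follow from (11) and $M\succeq P$. By (10), $\|u\|_M^2-\|Au\|^2\ge\mu\|u\|_M^2$, which gives the third and fifth bounds. Finally, $\ell=(\tilde\Lambda^k-\Lambda^k)-Au$ and $0<\mu<1$, so
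$$
\|\ell\|^2\le\frac{\|\tilde\Lambda^k-\Lambda^k\|^2}{\mu}+\frac{\|Au\|^2}{1-\mu}\le\frac{\|\tilde\Lambda^k-\Lambda^k\|^2+\mu\|u\|_M^2}{\mu}.
$$
This gives the fourth bound. ∎

### Proof of Lemma 4.4 under (C1)

We first compare two consecutive iterations. Put
$$
q_k=\frac{\rho_{k+1}}{\rho_k},\qquad N_k=\|u^k\|^2_{M_k},\qquad d^k=\tilde\Lambda^{k+1}-\tilde\Lambda^k,\qquad e_k=s\alpha_k\max\{q_k-1,0\}.
$$

**Lemma A.1.** *For every $k$,*
$$
N_{k+1}+(1+\omega)\|\ell^{k+1}\|^2\le(1+e_k)N_k+2q_k\langle d^k,\ell^k\rangle-\|d^k\|^2,\tag{A1}
$$
$$
J_{k+1}+\alpha_{k+1}N_{k+1}\le J_k+\alpha_k\langle d^k,\ell^k\rangle.\tag{A2}
$$

**Proof.** Write $d=d^k$, $v=u^{k+1}-u^k$ and $G=F^{k+2}-F^{k+1}$. By (8),
$$
\ell^{k+1}=d-Av=\eta v_F-Av+\gamma G.\tag{A3}
$$
Apply the monotonicity of $\partial\theta$, with modulus $\gamma$ in $F$, to (7) at $k$ and $k+1$. After multiplication by $2/\alpha_{k+1}$, this gives
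$$
2\langle u^{k+1},M_{k+1}u^{k+1}-M_ku^k\rangle+\frac{2\gamma}{\alpha_{k+1}}\|G\|^2\le2\langle Au^{k+1},d\rangle.\tag{A4}
$$
We have
$$
2\langle u^{k+1},Pv\rangle=\|u^{k+1}\|_P^2-\|u^k\|_P^2+\|v\|_P^2,\qquad 2\alpha_k\langle u^{k+1},Su^k\rangle\le\alpha_{k+1}\|u^{k+1}\|_S^2+q_k\alpha_k\|u^k\|_S^2 .
$$
Since $S\preceq sP$, the first term of (A4) is at least $N_{k+1}-(1+e_k)N_k+\|v\|_P^2$.

Next, (6)–(8) give
$$
E^{k+1}=b-Aw^{k+1}-\alpha_k\ell^k,\qquad E^{k+2}=b-Aw^{k+1}-\alpha_{k+1}(d+Au^k).
$$
The monotonicity of $\partial h$ therefore yields $\langle d,Au^k\rangle\le q_k\langle d,\ell^k\rangle-\|d\|^2$. By (A3), $2\langle Av,d\rangle=\|Av\|^2+\|d\|^2-\|\ell^{k+1}\|^2$. Substituting these relations into (A4), we find
$$
N_{k+1}+\|\ell^{k+1}\|^2+\Big(\|v\|_P^2-\|Av\|^2+\frac{2\gamma}{\alpha_{k+1}}\|G\|^2\Big)\le(1+e_k)N_k+2q_k\langle d,\ell^k\rangle-\|d\|^2 .
$$
By (11) and (A3), the bracket is at least $\omega\|\ell^{k+1}\|^2$. This proves (A1).

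For (A2), apply (9) at iteration $k+1$ with $\hat z=z^{k+1}$. Its left side equals $J_k+\alpha_k\langle d,\ell^k\rangle$, and its inner product equals $\alpha_{k+1}N_{k+1}$. ∎

The inequality $q<q_+(a)$ is equivalent to $q+(q-1)sa/2<\sqrt{1+\omega}$. Hence we can choose $\beta>0$ with
$$
2\beta>(q-1)s,\qquad q+\beta a<\sqrt{1+\omega}.
$$
Take $p^k=\bar z^{k+1}$, $R_k=r_k$ and
$$
\Theta_k=2\beta(J_k-f^*)+(1+2\beta\alpha_k)N_k+(1+\omega)\|\ell^k\|^2 .
$$

*Descent.* Add $2\beta$ times (A2) to (A1), and use
$$
2(q_k+\beta\alpha_k)\langle d^k,\ell^k\rangle-\|d^k\|^2\le(q+\beta a)^2\|\ell^k\|^2 .
$$
The result is
$$
\Theta_k-\Theta_{k+1}\ge\big(2\beta-(q-1)s\big)\alpha_kN_k+\big(1+\omega-(q+\beta a)^2\big)\|\ell^k\|^2 .
$$
Since $\alpha_k\le a$ and $w^{k+1}-w^k=\alpha_ku^k$, this gives (15).

*Lower bound.* By (8),
$$
J_k=f(\bar z^{k+1})+\alpha_k\eta\langle u_F^k,\ell^k\rangle-\frac{\gamma\alpha_k^2}2\|\ell^k\|^2 .
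$$
Put $t=\beta\alpha_k$, so that $t\le\sqrt{1+\omega}-1\le\omega/2$. We have $2\eta\langle u_F^k,\ell^k\rangle\ge-2N_k-\frac\eta2\|\ell^k\|^2$. Therefore
$$
\Theta_k\ge2\beta\big(f(\bar z^{k+1})-f^*\big)+N_k+\Big(1+\omega-t\big(\gamma a+\tfrac\eta2\big)\Big)\|\ell^k\|^2 .
$$
Since $1+\omega=\omega(\eta+\gamma a/2)$, the last coefficient is at least $3\omega\eta/4$. This proves the left inequality in (14).

*Upper bound.* Let $z^*$ be the solution nearest to $\bar z^{k+1}$. By (9),
$$
J_k-f^*\le\|M_ku^k\|\,\|w^{k+1}-w^*\|\le Cr_k\big(\operatorname{dist}(\bar z^{k+1},\mathcal Z^*)+r_k\big).
$$
This proves the right inequality in (14).

*Remaining claims.* Since $r_k^2\le C\Theta_0$, the $w$-part of $p^k$ stays within a bounded distance of $w^k$. Its $E$-part is determined by the constraint. Thus $\|p^k\|\le C(1+\|w^k\|)$.

Finally, (A1) and $q_k^2\le1+\omega$ give
$$
N_{k+1}+(1+\omega)\|\ell^{k+1}\|^2\le(1+e_k)\big(N_k+(1+\omega)\|\ell^k\|^2\big).
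$$
If $S=0$, then $e_k=0$. If $\{\rho_k\}$ is nondecreasing, then $e_k\le sq(\alpha_k-\alpha_{k+1})$. In both cases $\prod_k(1+e_k)<\infty$, so $r_k\le Cr_j$ for $j\le k$. ∎

### Proof of Lemma 4.4 under (C2)

Since $q<q_-(a)$, we can choose $\beta>0$ with
$$
\beta>(q-1)s,\qquad\frac{q^2-1}{\omega}+K\beta a<1.\tag{A5}
$$
Define
$$
\Theta_k=\min_{\hat z\text{ feasible}}\Big\{\frac2\beta\big(f(\hat z)-f^*\big)+V_k(\hat z)\Big\}.
$$
On the constraint set, this objective is lower semicontinuous and coercive, so it has a minimizer $p^k$. Put $R_k=\sqrt{V_k(p^k)}$.

*Two-sided bound.* The left inequality in (14) is immediate. The function $\sqrt{V_k}$ is Lipschitz with a constant independent of $k$. Testing the minimum at $(1-\varepsilon)p^k+\varepsilon z^*$, with $z^*\in\mathcal Z^*$, gives
$$
\frac{2\varepsilon}\beta\big(f(p^k)-f^*\big)\le\big(R_k+C\varepsilon\|p^k-z^*\|\big)^2-R_k^2 .
$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields the right inequality in (14).

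*Descent.* Write $\alpha=\alpha_k$, $\hat z=p^k$ and $\bar z=\bar z^{k+1}$. Abbreviate $V_k^+(\hat z)$ and $D_k(\hat z)$ by $V^+$ and $D$. Let $t=\beta\alpha$, which is smaller than one by (A5). We test the minimum defining $\Theta_{k+1}$ at $z'=(1-t)\hat z+t\bar z$. By (3) and (12),
$$
\begin{aligned}
\frac2\beta\big(f(z')-f(\hat z)\big)&\le2\alpha\big(f(\bar z)-f(\hat z)\big)-(1-t)\gamma\alpha\|\bar F-\hat F\|^2\\
&\le V_k(\hat z)-V^+-D+t\gamma\alpha\|\bar F-\hat F\|^2 .
\end{aligned}
$$
Since $V_{k+1}$ is convex, it follows that
$$
\Theta_{k+1}\le\Theta_k-V^+-D+(1-t)V_{k+1}(\hat z)+t\big(\gamma\alpha\|\bar F-\hat F\|^2+V_{k+1}(\bar z)\big).\tag{A6}
$$

We estimate the last two terms. From $\alpha_{k+1}\le q\alpha$ we get $M_{k+1}\preceq(1+(q-1)s\alpha)M_k$. Together with (13), this gives
$$
V_{k+1}(\hat z)\le\big(1+(q-1)s\alpha\big)V^++\frac{q^2-1}\omega D.\tag{A7}
$$
Put $g=\gamma a$. Using $\bar F=F^{k+1}+\alpha\ell^k$, the bounds (13) and $q^2\le1+\omega$, we obtain
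$$
\gamma\alpha\|\bar F-\hat F\|^2\le\Big(1+\frac{2g}\mu\Big)D,
$$
$$
V_{k+1}(\bar z)=\eta\alpha^2\|\ell^k\|^2+\alpha_{k+1}^2\|\Lambda^{k+1}-\gamma F^{k+1}-\gamma\alpha\ell^k\|^2\le\Big(\frac\eta\mu+2(1+\omega)\Big(\frac1\omega+\frac{g^2}\mu\Big)\Big)D .
$$
Now $2(1+\omega)/\omega=2\eta+g$, $\omega g\le2$ and $\mu<1<\eta$. Hence
$$
\gamma\alpha\|\bar F-\hat F\|^2+V_{k+1}(\bar z)\le\frac{1+3\eta+7g+2g^2}{\mu}\,D\le KD.\tag{A8}
$$
Substituting (A7) and (A8) into (A6) gives
$$
\Theta_k-\Theta_{k+1}\ge\big(\beta-(q-1)s\big)\alpha V^++\Big(1-\frac{q^2-1}\omega-K\beta a\Big)D .
$$
Both coefficients are positive by (A5). Moreover, (13) gives $\|w^{k+1}-w^k\|^2\le CD$ and
$$
R_k^2\le2V^++2\alpha^2\big(\|u^k\|^2_{M_k}+\|\ell^k\|^2\big)\le2V^++\frac{4D}\mu .
$$
Since $\alpha\le a$, this proves (15).

In particular, $R_k^2\le\Theta_0$. So the $w$-part of the feasible point $p^k$ stays within a bounded distance of $w^k$, and $\|p^k\|\le C(1+\|w^k\|)$. ∎
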